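\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\SGD}{\mathsf{SGD}}

\title{\bf Explicit Personalization and Noisy Local Optima:\\ The Minimax Sample Complexity of FLIX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the FLIX model of personalized federated learning, every client mixes a shared model with its own local optimum. The analysis of \alg{Scafflix} allows noisy gradients but takes these optima as known. We determine the minimax error, up to absolute constants, when they must be learned from the same noisy gradients. For $n$ clients, condition number $\kappa=L/\mu$, gradient variance $\sigma^2$ and mixing weight $\alpha$, reaching a small squared error $\epsilon$ takes
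$\Theta\big(\frac{\sigma^2}{\mu^2\epsilon}\big(\frac1n+\kappa(1-\alpha)^2\big)\big)$
samples per client, in any dimension at least $\lceil\log_2n\rceil+2$. The mixture is thus $\kappa$ times harder to learn than the local models and $n\kappa$ times harder than the global one. We also give the minimax error for individual weights, individual noise levels and Lipschitz Hessians.
\end{abstract}

\tableofcontents

\section{Introduction}

In Federated Learning (FL), $n$ clients with losses $f_1,\dots,f_n:\R^d\to\R$ can share one model, the minimizer of $\sum_if_i$, or each can keep its local optimum $x_i^\star\eqdef\arg\min f_i$. Gasanov et al.~\cite{flix} interpolate between these choices through the problem
\begin{equation}\label{eq:flix}\tag{FLIX}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i\big(\alpha_ix+(1-\alpha_i)x_i^\star\big).
\end{equation}
If $x^\star$ is its solution, client $i$ deploys $\tilde x_i^\star\eqdef\alpha_ix^\star+(1-\alpha_i)x_i^\star$.

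Yi, Condat and Richt\'arik~\cite{scafflix} solve \eqref{eq:flix} with \alg{Scafflix}, a local training method. Suppose the $f_i$ are $L$-smooth and $\mu$-strongly convex, $\kappa\eqdef L/\mu$, and the stochastic gradients have variance $\sigma^2$. Their Corollary~2 then gives mean squared error $\epsilon$ on the $\tilde x_i^\star$ after $\tilde{\mathcal O}\big(\kappa+\sigma^2/(\mu^2\epsilon)\big)$ gradients per client, whatever the weights are.

This count omits Step~3 of their algorithm, which computes $x_i^\star$ exactly. The step needs no communication, but finitely many noisy gradients cannot carry it out. Moreover, an error in $x_i^\star$ changes the problem being solved, so later iterations do not repair it. This leads to our question:
\begin{quote}\em
How many samples does explicit personalization need when the local optima must be learned too?
\end{quote}

With $T$ samples per client, put $\delta^2\eqdef\sigma^2/(\mu^2T)$. The local optima can be learned with squared error $\delta^2$, and the global model with squared error $\delta^2/n$. One might expect the error for the mixture to lie between the two. We prove that, for a common weight $\alpha$ and local optima of size $R\ge\delta$, the minimax error is of order
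\[
\frac{\delta^2}{n}+(1-\alpha)^2\Big(\delta^2+\kappa\min\{\delta,\alpha R\}^2\Big).
\]
At $\alpha=1/2$ this is $\kappa\delta^2$, for any number of clients. The lower bound holds even if all data are gathered at the server.

We then solve the problem for individual weights and noise levels, and with a Lipschitz assumption on the Hessians. The answer separates into a variance term and a bias term, and shows when adding clients removes the factor $\kappa$. Finally, for weights bounded away from $1$, \alg{Scafflix} with estimated local optima attains the minimax error in $\tilde{\mathcal O}(\sqrt\kappa)$ rounds.

\section{Related work}

\subsection{Complexity of personalization in FL}

The guarantees for \eqref{eq:flix} in \cite{flix,scafflix} take the local optima as input, so our lower bounds do not contradict them. \alg{Scafflix} inherits its acceleration from \alg{Scaffnew}~\cite{proxskip}. As far as we know, inexact local optima have only been examined numerically, in a later version of \cite{scafflix}.

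For the penalized, or implicit, formulation of \cite{l2gd}, lower bounds on communication and local computation appear in \cite{hanzely}. Statistical guarantees for personalized FL are developed in \cite{chen,even,yu}. The closest are the minimax bounds of Chen et al.~\cite{chen}. Their targets are the local optima themselves, and they find that the better of local and global training is rate-optimal. Our targets are the FLIX models, and our subject is the dependence on $\kappa$.

Problem \eqref{eq:flix} is also a bilevel problem. Lower bounds for general stochastic bilevel optimization, such as \cite{pan}, do not apply to it, because here the same function $f_i$ must serve at both levels.

\subsection{Bias of estimated minimizers}

Averaging independently estimated minimizers helps when Hessians are smooth~\cite{zdw} and can fail otherwise~\cite{dane}. Those results concern particular estimators, whereas our lower bounds concern all of them.

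Several of our tools are borrowed. Testing between two mixtures with matching moments is the method of \cite{lns,cailow}. Placing bumps on a high-dimensional packing comes from \cite{nem,kz}. That the noisy images of two large random codebooks are indistinguishable is the soft covering principle~\cite{wyner}. The stepsize schedule in our upper bound is of a standard type~\cite{gower}. Proposition~\ref{prop:mlmc} applies randomized multilevel estimation, as used for minimizers in \cite{bg,asi} and for bilevel problems in \cite{hu}. Our contributions are the sharp sensitivity analysis of \eqref{eq:flix} (Lemmas~\ref{lem:stab} and~\ref{lem:lever}) and the resulting minimax rates.

\section{Proposed algorithm and minimax analysis}

Throughout, $n\ge2$ and $\alpha_i\in(0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write
\[
\beta_i\eqdef1-\alpha_i,\qquad a_i\eqdef\frac{\alpha_i}{(\sum_j\alpha_j^2)^{1/2}},\qquad s_i\eqdef1-a_i^2 .
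\]

\begin{assumption}[Smoothness and strong convexity]\label{ass:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\frac1n\sum_i\|x_i^\star\|^2\le R^2$. The Hessians are $M$-Lipschitz in operator norm, where $M\in(0,\infty]$. The value $M=\infty$ means that nothing is assumed about second derivatives.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{ass:g}
A query of client $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$. This vector has mean $\nabla f_i(x)$, and $\E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_i^2$, where $\sigma_i>0$.
\end{assumption}

With $M=\infty$, this is the bounded-variance setting of \cite{scafflix}, with common $\mu$ and $L$. An algorithm knows all the constants, may randomize and communicate freely, and draws at most $T$ samples at each client. It outputs $\hat y_1,\dots,\hat y_n$. The \emph{minimax error} is
\[
\cE(T)\eqdef\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac1n\sum_{i=1}^n\E\|\hat y_i-\tilde x_i^\star\|^2 ,
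\]
where the instances satisfy Assumptions~\ref{ass:f} and~\ref{ass:g}. Let
\[
\delta_i\eqdef\frac{\sigma_i}{\mu\sqrt T},\qquad
\Lambda\eqdef\log\Big(3\kappa+\frac{\sqrt{n\kappa}\,R}{\delta_{\min}}\Big).
\]
Our upper bounds require $T\ge12\kappa\Lambda$, so that the starting point is forgotten. Our lower bounds hold for every $T\ge1$.

Let $\SGD_m$ denote stochastic gradient descent started at $0$, with $2m$ steps of size $1/L$ followed by $m$ steps of sizes $2/(\mu j)$, for $j=2\kappa,\dots,2\kappa+m-1$.

\begin{algorithm}[t]
\caption{Two-stage method for \eqref{eq:flix}}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{input:} budget $T$ and weights $\alpha_i$; set $m\eqdef\lfloor T/6\rfloor$
\STATE each client $i$ runs $\SGD_m$ on $f_i$ and obtains $z_i$
\STATE jointly run $\SGD_m$ on $v\mapsto\sum_if_i(a_iv+\beta_iz_i)$, with gradient estimates $\sum_ia_ig_i$, and obtain $\hat v$
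\STATE \textbf{output:} $\hat y_i\eqdef a_i\hat v+\beta_iz_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[minimax error for a common weight]\label{thm:one}
Let $\alpha_i\equiv\alpha$, $\delta_i\equiv\delta$ and $M=\infty$. If $R\ge\delta$, $T\ge12\kappa\Lambda$ and $d\ge\lceil\log_2n\rceil+2$, then
\begin{equation}\label{eq:one}
\cE(T)\asymp\frac{\delta^2}{n}+(1-\alpha)^2\Big(\delta^2+\kappa\min\{\delta,\alpha R\}^2\Big).
\end{equation}
The upper bound holds in every dimension. In every dimension $d\ge3$, the lower bound holds with $\kappa$ replaced by $\kappa/\log^2n$.
\end{theorem}

For $R\gg\delta$, the error is far from monotone in $\alpha$. It starts at $\delta^2$ as $\alpha\to0$ and reaches $\kappa\delta^2$ already at $\alpha=\delta/R$. It returns to $\delta^2$ only when $1-\alpha\asymp\kappa^{-1/2}$. Linear speedup in $n$ requires $1-\alpha\lesssim(n\kappa)^{-1/2}$. Solving \eqref{eq:one} for $T$ gives the following.

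\begin{corollary}[sample complexity]
Fix the parameters of Theorem~\ref{thm:one} other than $T$. For all sufficiently small $\epsilon$, the least $T$ with $\cE(T)\le\epsilon$ is of order
$\frac{\sigma^2}{\mu^2\epsilon}\big(\frac1n+\kappa(1-\alpha)^2\big)$.
\end{corollary}

The factor $\kappa$ has a geometric source. A loss can be flat near its own minimizer, which is then known only to within $\delta$, and steep near the personalized model. Suppose the steep directions of different clients differ by an angle of $\kappa^{-1/2}$. Their valleys are then nearly parallel, and shifting them by $\delta$ moves their crossing point by $\sqrt\kappa\,\delta$.

Implicit personalization has no such cost. Its objective $\sum_if_i(x_i)+\frac\lambda2\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the mean of the $x_i$, is $\mu$-strongly convex on $\R^{nd}$ and has unbiased gradient estimates. Lemma~\ref{lem:sgd} therefore gives average squared error $\mathcal O(\delta^2)$ for every $\lambda$, once $T$ is large.

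To treat individual clients, define a norm on $\R^n$ by
\[
K(b)\eqdef\max\Big\{\sum_ip_i|b_i|\ :\ 0\le p_i\le\kappa a_i,\ \ \sum_ip_i^2\le\kappa\Big\}.
\]

\begin{theorem}[minimax error for individual weights]\label{thm:two}
Define
\[
\cV\eqdef\sum_{i=1}^n\delta_i^2\Big[a_i^2+s_i\beta_i^2\big(1+\min\{\kappa,\kappa^2a_i^2s_i\}\big)\Big],
\qquad
b_i\eqdef s_i\beta_i\delta_i\min\Big\{1,\frac{M\delta_i}{\mu}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $T\ge12\kappa\Lambda$, Algorithm~\ref{alg:two} has error $\lesssim\big(\cV+K(b)^2\big)/n$.
\item[(b)] If $d\ge2n$ and $R\ge100\sqrt n\,\frac{\alpha_{\max}}{\alpha_{\min}^2}\big(\delta_{\max}+\frac LM\big)$, then $\cE(T)\gtrsim\big(\cV+K(b)^2\big)/n$.
\end{enumerate}
\end{theorem}

The term $\cV$ collects the independent fluctuations of the clients. The term $K(b)^2$ comes from the biases of their estimates, which can all push the solution the same way. Part (b) says that no estimator removes them. Algorithm~\ref{alg:two} does not need to know $M$, $R$ or the $\sigma_i$.

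For identical weights and noise levels, $p_i=\sqrt{\kappa/n}$ attains the maximum in $K(b)$, and the formula simplifies.

\begin{corollary}[when more clients help]
If $\alpha_i\equiv\alpha$, $\delta_i\equiv\delta$ and the conditions of both parts of Theorem~\ref{thm:two} hold, then
\[
\cE(T)\asymp\frac{\delta^2}n+(1-\alpha)^2\delta^2\Big(1+\kappa\min\Big\{1,\ \frac\kappa n+\frac{M^2\delta^2}{\mu^2}\Big\}\Big).
\]
\end{corollary}

Thus, at $\alpha=1/2$, the first $\kappa$ clients bring no improvement even with smooth Hessians. Merely matching the rate $\delta^2$ of local training takes both $n\gtrsim\kappa^2$ and $T\gtrsim\kappa M^2\sigma^2/\mu^4$.

Algorithm~\ref{alg:two} communicates at every step of its second stage. Local training avoids this.

\begin{corollary}[\alg{Scafflix} with estimated local optima]\label{cor:scafflix}
Let $T\ge34\kappa\Lambda$. Replace Steps~3 and~4 of Algorithm~\ref{alg:two} by \alg{Scafflix}, with $z_i$ in place of $x_i^\star$ and the parameters of Appendix~\ref{app:cor}. The error is then $\lesssim\big(\cV+K(b)^2+\sum_i\delta_i^2\big)/n$, and the expected number of rounds is $\mathcal O(\sqrt\kappa\,\Lambda)$.
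\end{corollary}

Since $\cV\ge\sum_i\beta_i^2\delta_i^2$, this matches Theorem~\ref{thm:two}(b) whenever, say, all $\alpha_i\le0.9$.

The cap of $T$ samples models clients with fixed datasets. The bias term depends on this cap, as the last result shows.

\begin{proposition}[budget in expectation]\label{prop:mlmc}
Let $\alpha_i\equiv\alpha$, $\delta_i\equiv\delta$, $M=\infty$ and $J\eqdef\lceil\log_2(nT)\rceil$. If $T\ge240J\kappa^2\Lambda^2$, there is an algorithm that draws at most $T$ samples per client \emph{in expectation} and has error
\[
\lesssim(1-\alpha)^2\delta^2+\frac{J^2\delta^2}{n}\big(1+\kappa^2(1-\alpha)^2\big).
\]
\end{proposition}

For $\alpha=1/2$ and $n\ge\kappa^2J^2$, this is $\mathcal O(\delta^2)$, against $\Theta(\kappa\delta^2)$ in Theorem~\ref{thm:one}. Spreading the same expected number of samples unevenly over the clients gains a factor $\kappa$.

\section{Conclusion}

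Learning the local optima costs no communication, but it can dominate the sample complexity of explicit personalization by a factor $\kappa$. We determined this cost up to absolute constants and showed that it is compatible with accelerated communication. The results are worst-case statements about squared distance, with common $\mu$ and $L$. We have not optimized the constants, and the one in the lower bound for the bias is very small. We ran no experiments. The sharp rates below the dimension and radius thresholds of Theorems~\ref{thm:one} and~\ref{thm:two} remain open.

\begin{thebibliography}{99}\small
\bibitem{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
\bibitem{bg} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
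\bibitem{cailow} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
\bibitem{chen} S. Chen, Q. Zheng, Q. Long, W. Su. Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? JMLR, 2023.
\bibitem{even} M. Even, L. Massouli\'e, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.
\bibitem{flix} E. Gasanov, A. Khaled, S. Horv\'ath, P. Richt\'arik. FLIX: a simple and communication-efficient alternative to local methods in federated learning. AISTATS, 2022.
\bibitem{gower} R. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richt\'arik. SGD: general analysis and improved rates. ICML, 2019.
\bibitem{hanzely} F. Hanzely, S. Hanzely, S. Horv\'ath, P. Richt\'arik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.
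\bibitem{l2gd} F. Hanzely, P. Richt\'arik. Federated learning of a mixture of global and local models. arXiv:2002.05516.
\bibitem{hu} Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.
\bibitem{kz} V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
\bibitem{lns} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
\bibitem{nem} A. Nemirovski. Topics in non-parametric statistics. Lecture Notes in Math. 1738, 2000.
\bibitem{pan} L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
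\bibitem{dane} O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.
\bibitem{scafflix} K. Yi, L. Condat, P. Richt\'arik. Explicit personalization and local training: double communication acceleration in federated learning. arXiv:2305.13170, May 2023.
\bibitem{yu} X. Yu, Z. He, Y. Sun, L. Xue, R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. arXiv:2410.08934.
\bibitem{zdw} Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.
\end{thebibliography}

\appendix

\section{Sensitivity of FLIX to the local optima}

For $c=(c_1,\dots,c_n)\in(\R^d)^n$, define
\[
v(c)\eqdef\arg\min_v\sum_if_i(a_iv+c_i),\qquad Y(c)\eqdef\big(a_iv(c)+c_i\big)_{i=1}^n .
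\]
The objective is $L$-smooth and $\mu$-strongly convex, since $\sum_ia_i^2=1$. We have $(\tilde x_i^\star)_i=Y\big((\beta_ix_i^\star)_i\big)$ and $v\big((x_i^\star)_i\big)=0$. For a tuple $e$ of vectors, we write $\|e\|^2=\sum_i\|e_i\|^2$ and $K(e)=K\big((\|e_i\|)_i\big)$.

The norm $K$ is nondecreasing in the absolute value of each entry. For every $r\in\R^n$,
\begin{equation}\label{eq:K}
\sum_ia_i|r_i|\le K(r)=\min_{r'+r''=r}\Big(\sqrt\kappa\,\|r'\|+\kappa\sum_ia_i|r_i''|\Big).
\end{equation}
The inequality follows by taking $p=a$. The equality holds because $K$ is the support function of the intersection of a ball and a box, hence the infimal convolution of their support functions. For random $e$ and $r\ge0$, it follows that
\begin{equation}\label{eq:Krand}
\E\|e_i\|^2\le r_i^2\ \text{ for all }i\quad\Longrightarrow\quad\E K(e)^2\le K(r)^2 .
\end{equation}
Indeed, write $\|e_i\|=r_iX_i$ with $\E X_i^2\le1$, split it as $r_i'X_i+r_i''X_i$ using the optimal splitting of $r$, and apply Minkowski's inequality.

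\begin{lemma}[sensitivity]\label{lem:stab}
For all $c$ and $e$, we have $\|v(c+e)-v(c)\|\le K(e)$. Consequently $\|Y(c+e)-Y(c)\|\le\|e\|+K(e)$.
\end{lemma}

\begin{proof}
Let $w=v(c+e)-v(c)$, which we may assume nonzero, and let $y=Y(c)$, $y'=Y(c+e)$. The map $\nabla f_i-\frac{L+\mu}2\mathrm{Id}$ is $\frac{L-\mu}2$-Lipschitz. Hence there is a symmetric matrix $H_i$ with $\mu I\preceq H_i\preceq LI$ and $\nabla f_i(y_i')-\nabla f_i(y_i)=H_i(y_i'-y_i)$: add to $\frac{L+\mu}2I$ a suitable multiple of a reflection or of the identity.

Subtracting the two optimality conditions gives $\sum_ia_iH_i(a_iw+e_i)=0$. Put $u=w/\|w\|$ and $h=\sum_ia_i^2\ip{u}{H_iu}\ge\mu$. Taking the inner product with $u$ yields
\[
\|w\|\le\sum_ip_i\|e_i\|,\qquad p_i\eqdef a_i\|H_iu\|/h .
\]
Here $p_i\le\kappa a_i$. Since $H_i^2\preceq LH_i$, we also have $\sum_ip_i^2\le L/h\le\kappa$.
\end{proof}

\section{Proof of the upper bounds}

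\begin{lemma}[error and bias of SGD]\label{lem:sgd}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with $M$-Lipschitz Hessian and minimizer $x^\circ$. Suppose its gradient estimates are unbiased with variance at most $\sigma^2$, and let $S=\max\{\sigma^2/\mu^2,\ \kappa e^{-2m/\kappa}\|x^\circ\|^2\}$. The output $z$ of $\SGD_m$ satisfies
\[
\E\|z-x^\circ\|^2\le\frac{4S}m,\qquad
\|\E z-x^\circ\|\le\frac{4MS}{\mu m}+\tau,\qquad\text{where }\tau\eqdef e^{-m/\kappa}\sqrt{2S/\kappa}.
\]
\end{lemma}

\begin{proof}
Let $V_t=\E\|x^t-x^\circ\|^2$ and $B_t=\|\E x^t-x^\circ\|$. A gradient step of size $\gamma\le1/L$ is a $(1-\gamma\mu)$-contraction. If $M<\infty$, then also $\|\nabla f(x)-\nabla^2f(x^\circ)(x-x^\circ)\|\le\frac M2\|x-x^\circ\|^2$. Therefore
\[
V_{t+1}\le(1-\gamma\mu)^2V_t+\gamma^2\sigma^2,\qquad B_{t+1}\le(1-\gamma\mu)B_t+\gamma MV_t/2 .
\]
With $\gamma=1/L$, we get $V_t\le2S/\kappa$ for $m\le t\le2m$. Since $B_m\le\sqrt{V_m}$, we then get $B_{2m}\le\tau+MS/(\mu\kappa)$.

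Thus the bounds $V\le4S/j$ and $B\le\tau+4MS/(\mu j)$ hold before the step with index $j=2\kappa$. They pass from $j$ to $j+1$ because $(1-\frac2j)\frac1j+\frac1{j^2}\le\frac1{j+1}$. At the end, $j\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
We have $m\ge T/12\ge\kappa\Lambda$, so
\begin{equation}\label{eq:burn}
e^{-m/\kappa}\le\frac1{3\kappa},\qquad e^{-2m/\kappa}\kappa nR^2\le\delta_{\min}^2 .
\end{equation}

\emph{First stage.} Lemma~\ref{lem:sgd} applies to $f_i$ with $S=T\delta_i^2$, and $\tau^2\le24\delta_i^2\frac m\kappa e^{-2m/\kappa}\le8\delta_i^2/\kappa$. Hence
\begin{equation}\label{eq:z}
\E\|z_i-x_i^\star\|^2\le48\delta_i^2,\qquad
\|\E z_i-x_i^\star\|\le\frac{48M\delta_i^2}\mu+\frac{3\delta_i}{\sqrt\kappa}.
\end{equation}
Put $c_i=\beta_ix_i^\star$ and $e_i=\beta_i(z_i-x_i^\star)$. The $e_i$ are independent, and
\[
\|\hat y-\tilde x^\star\|\le\|\hat v-v(c+e)\|+\|Y(c+e)-Y(c)\| .
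\]

\emph{Second stage.} Comparing $c+e$ with $(x_i^\star)_i$ in Lemma~\ref{lem:stab} gives $\|v(c+e)\|^2\le2\kappa(\|e\|^2+nR^2)$. The gradient variance is at most $\sum_ia_i^2\sigma_i^2$. Applying Lemma~\ref{lem:sgd} conditionally on the $z_i$, and then \eqref{eq:burn}, gives
\[
\E\|\hat v-v(c+e)\|^2\le48\sum_ia_i^2\delta_i^2+8\E\|e\|^2+8\delta_{\min}^2\lesssim\cV ,
\]
where we used $\beta_i^2\le a_i^2+s_i\beta_i^2$.

\emph{Effect of the errors $e_i$.} It remains to prove
\begin{equation}\label{eq:prop}
\E\|Y(c+e)-Y(c)\|^2\lesssim\cV+K(b)^2 .
\end{equation}
Place each client in the first of these groups whose condition it meets:
\[
I_0:\ a_i^2>\tfrac12,\qquad I_1:\ \kappa a_i^2>1,\qquad I_2:\ M\delta_i>\mu,\qquad I_3:\ \text{all others}.
\]
Outside $I_0$ we have $s_i\ge\frac12$, so $\sum_{i\notin I_0}\E\|e_i\|^2\lesssim\cV$. We pass from $c$ to $c+e$ in five moves. By the last inequality, in the first four it suffices to bound the change in $v$.
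\begin{enumerate}
\item Add $\E e_i$ for $i\in I_3$. By \eqref{eq:z}, $\|\E e_i\|\le96b_i+3\beta_i\delta_i/\sqrt\kappa$. By Lemma~\ref{lem:stab} and \eqref{eq:K}, $v$ changes by $\lesssim K(b)+\sqrt{\cV}$. Call the resulting deterministic models $y_i$.

\item Add $\bar e_i=e_i-\E e_i$ for $i\in I_3$. By strong convexity, $v$ changes by at most the norm of
\[
\frac1\mu\sum_{i\in I_3}a_i\big(\nabla f_i(y_i+\bar e_i)-\nabla f_i(y_i)\big).
\]
The summands are independent, so the variance is at most $\kappa^2\sum_{I_3}a_i^2\E\|e_i\|^2$. This is $\lesssim\cV$, because $\kappa^2a_i^2\le2\min\{\kappa,\kappa^2a_i^2s_i\}$ on $I_3$. By Taylor's formula and $\E\bar e_i=0$, the mean has norm at most $\frac M{2\mu}\sum_{I_3}a_i\E\|e_i\|^2\le48\sum_ia_ib_i\le48K(b)$.

\item Add $e_i$ for $i\in I_2$. Here $\E\|e_i\|^2\le192b_i^2$. Lemma~\ref{lem:stab} holds at any base point, so by \eqref{eq:Krand} the mean squared change is $\lesssim K(b)^2$.

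\item Add $e_i$ for $i\in I_1$. The mean squared change is at most $\kappa\sum_{I_1}\E\|e_i\|^2$. This is $\lesssim\cV$, because $\kappa\le2\min\{\kappa,\kappa^2a_i^2s_i\}$ on $I_1$.

\item Add $e_i$ for the single $i\in I_0$, if there is one. The map $Y$ is unchanged when a tuple $(a_jw)_j$ is added to its argument. So we may instead add $e_j'=-a_je_i/a_i$ for all $j\ne i$, with $e_i'=0$. Then $\|e'\|^2\le2s_i\|e_i\|^2$ and, by \eqref{eq:K},
\[
K(e')^2\le\min\{\kappa s_i,\kappa^2s_i^2\}\frac{\|e_i\|^2}{a_i^2}\le4s_i\min\{\kappa,\kappa^2a_i^2s_i\}\|e_i\|^2 .
\]
The mean squared change in $Y$ is thus $\lesssim\cV$.
\end{enumerate}
Adding the five bounds proves \eqref{eq:prop}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
Theorem~\ref{thm:two}(a) gives error $\lesssim\delta^2/n+\kappa(1-\alpha)^2\delta^2$. This suffices if $\alpha R\ge\delta/2$. Otherwise $\alpha<1/2$, since $R\ge\delta$, and we output the $z_i$ themselves. Lemma~\ref{lem:stab} gives $\frac1n\sum_i\|\tilde x_i^\star-x_i^\star\|^2\le4\kappa\alpha^2R^2$. With \eqref{eq:z}, the error is $\lesssim\delta^2+\kappa\alpha^2R^2$.
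\end{proof}

\section{Proof of the lower bounds}

Let $P\eqdef I-aa^\top\in\R^{n\times n}$, so that $P_{jj}=s_j$, and let $\mathbf 1_j$ be the $j$-th basis vector of $\R^n$. All our instances have the form
\[
f_j(x)=F_j(x)-\nu\ip{\theta_j}{x},\qquad g_j(x,\xi)=\nabla F_j(x)-\nu\xi,\qquad\xi\sim\mathcal N(\theta_j,T\Sigma_j),
\]
with $\nu^2\operatorname{tr}\Sigma_j\le\mu^2\delta_j^2$. Thus Assumption~\ref{ass:g} holds. Only the $\theta_j$ are unknown, and we give the algorithm all $nT$ samples. The sample means are sufficient statistics; they are independent with laws $\mathcal N(\theta_j,\Sigma_j)$. On unused coordinates we put $\frac\mu2\|\cdot\|^2$.

We use the following fact twice. Let $\omega_j$ be independent uniform signs, each observed with independent $\mathcal N(0,1)$ noise. They remain independent given the observations. Hence, for fixed vectors $A_j$, every estimator of $A_0+\sum_j\omega_jA_j$ has mean squared error at least
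\begin{equation}\label{eq:bayes}
c_0\sum_{j\ge1}\|A_j\|^2,\qquad c_0\eqdef\E\operatorname{Var}\big(\omega_1\mid\omega_1+\mathcal N(0,1)\big)>0 .
\end{equation}

\subsection{The terms without $\kappa$}

Use one coordinate, with $\nu=\mu$, $F_j(x)=\frac\mu2x^2$, $\theta_j=\omega_j\delta_j$ and $\Sigma_j=\delta_j^2$. Then $x_j^\star=\theta_j$, which respects the radius $R$ in both theorems, and $\tilde x^\star=P(\beta_j\theta_j)_j+\ip a\theta a$. By \eqref{eq:bayes},
\begin{equation}\label{eq:base}
n\cE(T)\gtrsim\sum_j\delta_j^2(a_j^2+s_j\beta_j^2).
\end{equation}
Since $K(b)^2\le\kappa\|b\|^2$, this proves both lower bounds when $\kappa<16$. From now on $\kappa\ge16$ and $\nu=2\mu$.

\subsection{A planar instance that amplifies errors}

\begin{lemma}[amplification]\label{lem:lever}
Let $\ell>0$ with $\ell\ge L/M$, and let $q\in\R^n$ satisfy $|q_j|\le a_j$ and $\|q\|^2\le1/\kappa$. There are functions $\varphi_j:\R^2\to\R$, points $\bar y_j\in\R\times\{0\}$ and numbers $v_2^0$ and $\Gamma\ge\kappa/9$ with the following properties.
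\begin{enumerate}
\item[(i)] The Hessian of $\varphi_j$ is $\frac M2$-Lipschitz, with spectrum in $[2\mu,2\mu+L/2]$. Also $\varphi_j(y)=\mu\|y-\bar y_j\|^2$ whenever $\|y-\bar y_j\|\le\ell$.
\item[(ii)] $\big(\frac1n\sum_j\|\bar y_j\|^2\big)^{1/2}\le90\ell\,\alpha_{\max}/\alpha_{\min}^2$.
\item[(iii)] Let $e\in\R^n$ and $\pi\in\R$ satisfy $\pi\ip aq=0$ and
\begin{equation}\label{eq:margin}
|e_j|+\big(a_j+\sqrt\kappa\,|q_j|\big)\big(\|e\|+|\pi|\big)\le5\ell\quad\text{for all }j.
\end{equation}
Let $v\in\R^2$ minimize $\sum_j\varphi_j(y_j)-\nu\pi v_1$, where $y_j=a_jv+\beta_j\bar y_j+(e_j,0)$. Then $\|y_j-\bar y_j\|>2\ell$ for all $j$, and
\[
v_2=v_2^0-\Gamma\ip q{Pe}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=L/4$, $\bar q=\ip aq$ and $u_j=(1,q_j/a_j)$. Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ whose second derivative is $0$ on $[0,2\ell]$, equals $\lambda$ on $[4\ell,\infty)$, and is affine in between. Then $\psi'(t)=\lambda(t-3\ell)$ for $t\ge4\ell$. Set
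\[
\varphi_j(y)=\mu\|y-\bar y_j\|^2+\psi\big(\ip{u_j}{y-\bar y_j}\big).
\]
Property (i) follows from $\|u_j\|\le\sqrt2$ and $2^{3/2}\lambda/(2\ell)\le M/2$.

\emph{Choice of the centers.} Choose $n_j\in\{-1,1,2\}$ with $\sum_jn_j=0$, and put $\rho_j=20\ell n_j\alpha_{\max}/\alpha_j$. Then $\ip a\rho=0$. Define $t_j$ by
\[
\nu t_j+\big(1+\bar qq_j/a_j\big)\psi'(t_j)=\lambda\rho_j .
\]
The factor in parentheses lies in $[\frac34,\frac54]$, and $\nu\le\lambda/2$. So $t_j$ exists, and $|t_j|\ge|\rho_j|/2\ge10\ell$. It follows that $|\psi'(t_j)|\ge0.7\lambda|t_j|$, which gives $|t_j|\le2|\rho_j|\le80\ell\alpha_{\max}/\alpha_{\min}$. With $h_j=\psi'(t_j)$, set
\[
v_2^0=-\frac{\ip qh}\nu,\qquad v^0=(0,v_2^0),\qquad\bar y_j=\Big(-\frac{t_j-q_jv_2^0}{\alpha_j},\,0\Big).
\]
Since $\|q\|\,|v_2^0|\le\|q\|^2\lambda\|t\|/\nu\le\|t\|/8$, property (ii) holds.

\emph{The case $e=0$, $\pi=0$.} At $v=v^0$ we have $y_j-\bar y_j=(t_j-q_jv_2^0,\ a_jv_2^0)$, whose inner product with $u_j$ is $t_j$. The gradient of the objective has second coordinate $\nu v_2^0+\ip qh=0$. Its first coordinate is
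\[
\sum_ja_j(\nu t_j+h_j)+\bar q\ip qh=\lambda\ip a\rho=0 .
\]
So $v^0$ is the minimizer.

\emph{The general case.} Write $v=v^0+w$. The argument of $\psi$ for client $j$ changes by $e_j+a_jw_1+q_jw_2$. If all these changes are smaller than $6\ell$ in absolute value, each argument stays in the same quadratic piece of $\psi$. Stationarity then reads
\[
(\nu+\lambda)\big(w_1+\ip ae\big)+\lambda\bar qw_2=\nu\pi,\qquad
\lambda\big(\bar qw_1+\ip qe\big)+\big(\nu+\lambda\|q\|^2\big)w_2=0 .
\]
Eliminating $w_1$ and using $\pi\bar q=0$ gives $w_2=-\Gamma\ip q{Pe}$, where
\[
\Gamma=\frac\lambda{\nu+\lambda\|q\|^2-\lambda^2\bar q^2/(\nu+\lambda)}\in\Big[\frac\kappa9,\frac\kappa8\Big].
\]
Thus $|w_2|\le\sqrt\kappa\|e\|/8$ and $|w_1|\le\frac98(\|e\|+|\pi|)$. By \eqref{eq:margin}, each argument changes by at most $\frac{45}8\ell<6\ell$. So this solution is stationary for the true objective and is its minimizer. Each argument exceeds $4\ell$ in absolute value, hence $\|y_j-\bar y_j\|>4\ell/\sqrt2>2\ell$.
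\end{proof}

\subsection{The variance term}

Assume the conditions of Theorem~\ref{thm:two}(b), and split $\R^{2n}$ into $n$ planes. In plane $i$, apply Lemma~\ref{lem:lever} with $\ell=\delta_{\max}+L/M$ and
\[
q=k_iP\mathbf 1_i,\qquad k_i\eqdef\min\{a_i,(\kappa s_i)^{-1/2}\}.
\]
This is admissible, since $q_i=k_is_i$, $q_j=-k_ia_ia_j$ for $j\ne i$, and $\|q\|^2=k_i^2s_i$. Moreover, $\ip aq=0$.

Let $F_j$ be the sum over the planes of the functions $\varphi_j$. Let $\theta_i$ equal $\omega_i\delta_i/2$ on the first coordinate of plane $i$, with noise variance $\delta_i^2/4$ there. Both $\theta_i$ and $\Sigma_i$ vanish on the other coordinates. By (i), the linear term moves the local optimum of client $i$ by exactly $\theta_i$. Assumption~\ref{ass:f} holds by (i) and (ii).

Problem \eqref{eq:flix} separates over the planes. In plane $i$ it is the problem in (iii), with $e=\frac12\beta_i\omega_i\delta_i\mathbf 1_i$ and $\pi=\frac12a_i\omega_i\delta_i$. These satisfy \eqref{eq:margin}. The second coordinates of the personalized models in this plane form the vector $v_2a$, where
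\[
v_2=v_2^0-\tfrac12\Gamma k_is_i\beta_i\delta_i\,\omega_i .
\]
By \eqref{eq:bayes}, $n\cE(T)\gtrsim\sum_i\delta_i^2s_i\beta_i^2\min\{\kappa,\kappa^2a_i^2s_i\}$. Together with \eqref{eq:base}, this gives
\begin{equation}\label{eq:var}
n\cE(T)\gtrsim\cV .
\end{equation}

\subsection{The bias term}

We next make all local optima move together, in a way that the pooled data cannot detect.

\begin{lemma}[indistinguishable codebooks]\label{lem:code}
Let either $D=\lceil\log_2n\rceil$ and $\eta=2^{-22}$, or $D=1$ and $\eta=1/(\lceil\log_2n\rceil+3)$. There are distributions on two disjoint finite subsets $A^+$ and $A^-$ of the closed unit ball of $\R^D$ with these properties. Distinct points of $A^+\cup A^-$ are at least $2\eta$ apart. After convolution with $\mathcal N(0,I/D)$, the two distributions are within $1/(2n)$ in total variation.
\end{lemma}

\begin{proof}
In the first case, let each set consist of $N=2^{9D}$ independent uniform points of the ball, with equal weights. Let $\mathsf p_\theta$ be the density of $\mathcal N(\theta,I/D)$, and let $\mathsf p_\pm$ be the two mixtures. We have $\int\mathsf p_\theta^2/\mathsf p_0=e^{D\|\theta\|^2}\le e^D$. By Cauchy--Schwarz and independence,
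\[
\big(\E\|\mathsf p_+-\mathsf p_-\|_1\big)^2\le\E\int\frac{(\mathsf p_+-\mathsf p_-)^2}{\mathsf p_0}\le\frac{2e^D}N\le\frac1{16n^2}.
\]
So $\|\mathsf p_+-\mathsf p_-\|_1>1/n$ with probability at most $1/4$. Some two points are within $2\eta$ with probability at most $2N^2(2\eta)^D\le1/4$. Hence a good realization exists.

In the second case, put $k=1/\eta\ge4$. Give the point $-1+2j/k$ the weight $2^{1-k}\binom kj$, for $0\le j\le k$, and split the points by the parity of $j$. Let $\phi$ be the standard normal density. Up to sign and translation, $\mathsf p_+-\mathsf p_-$ is $2^{1-k}$ times the $k$-th finite difference of $\phi$ with step $2/k$. The $k$-th Hermite polynomial has Gaussian second moment $k!$, so $\|\phi^{(k)}\|_1\le\sqrt{k!}$. Therefore
\[
\|\mathsf p_+-\mathsf p_-\|_1\le2^{1-k}(2/k)^k\sqrt{k!}\le2k^{-k/2}\le1/n .\qedhere
\]
\end{proof}

\paragraph{The instance.}
Write $x=(y,z)\in\R^2\times\R^D$. Fix a smooth function $\chi_0$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and let $\chi(x)=x_1\chi_0(\|x\|^2)$. The operator norms of its second and third derivatives are bounded by a constant $C_\chi\ge1$ that does not depend on $D$.

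Take $\ell\ge L/M$, radii $0<r_j\le\min\{\ell,\delta_j/2\}$, a vector $p$ feasible in the definition of $K$, and signs $\omega_j$. Define
\[
q_j=\frac{\omega_jp_j}\kappa,\qquad
\zeta_j=\omega_j\frac{\eta r_j}{4C_\chi}\min\Big\{1,\frac{M\eta r_j}\mu\Big\},\qquad e_j=\beta_j\zeta_j .
\]
The average of $\kappa\ip q{Pe}$ over all sign vectors is $\sum_jp_js_j\beta_j|\zeta_j|$. We fix signs for which it is at least this large; they are known to the algorithm. Apply Lemma~\ref{lem:lever} to $q$, and set
\[
F_j(y,z)=\varphi_j(y)+\mu\|z\|^2-2\mu\zeta_j\eta r_j\sum_{\theta\in A^+\cup A^-}\operatorname{sgn}(\theta)\,\chi\Big(\frac{(y-\bar y_j,\ z-r_j\theta)}{\eta r_j}\Big),
\]
where $\operatorname{sgn}=\pm1$ on $A^\pm$. The bumps have disjoint supports. So the last term has Hessian of norm at most $\mu/2$ and third derivative of norm at most $M/2$. Hence $F_j$ is $\mu$-strongly convex and $L$-smooth, with $M$-Lipschitz Hessian.

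\paragraph{The two hypotheses.}
Under hypothesis $\pm$, each client independently draws $\theta$ from the distribution on $A^\pm$ and has $\theta_j=(0,r_j\theta)$. The covariance $\Sigma_j$ is $r_j^2I/D$ on the $z$-coordinates and zero elsewhere. By Lemma~\ref{lem:code}, the laws of all the data under the two hypotheses are within $1/2$ in total variation.

Within distance $\eta r_j/2$ of $(\bar y_j,r_j\theta)$, the function $f_j$ equals, up to a constant,
\[
\mu\|y-\bar y_j\|^2+\mu\|z-r_j\theta\|^2\mp2\mu\zeta_j(y-\bar y_j)_1 .
\]
Since $|\zeta_j|\le\eta r_j/4$, its minimizer is $x_j^\star=\big(\bar y_j\pm(\zeta_j,0),\ r_j\theta\big)$. The radius condition therefore holds if
\begin{equation}\label{eq:radius}
90\ell\,\alpha_{\max}/\alpha_{\min}^2+2\ell\le R .
\end{equation}

Suppose that $e$ satisfies \eqref{eq:margin} with $\pi=0$. Consider \eqref{eq:flix} with these local optima, but with the bumps deleted from the losses. It separates in $y$ and $z$, and its $y$-part is the problem in Lemma~\ref{lem:lever}(iii) for $\pm e$. At its solution $\|y_j-\bar y_j\|>2\ell$, so all bumps vanish nearby. This solution is thus stationary for the true problem, and hence solves it.

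Consequently, under hypothesis $\pm$, the second coordinates of the $\tilde x_j^\star$ form the deterministic vector $\big(v_2^0\mp\Gamma\ip q{Pe}\big)a$. The average squared distance from any point to these two vectors is at least $\Gamma^2\ip q{Pe}^2$. Integrating over the common part of the two laws, which has mass at least $1/2$, gives
\begin{equation}\label{eq:bias}
n\cE(T)\ge\frac12\Gamma^2\ip q{Pe}^2\ge\frac1{162}\Big(\sum_jp_js_j\beta_j|\zeta_j|\Big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Use the first case of Lemma~\ref{lem:code}, noting that $D+2\le2n$. Take $r_j=\delta_j/2$ and $\ell=\sqrt n\,\delta_{\max}+L/M$, and let $p$ attain $K(b)$. Then \eqref{eq:margin} and \eqref{eq:radius} hold, and $s_j\beta_j|\zeta_j|\gtrsim b_j$. So \eqref{eq:bias} gives $n\cE(T)\gtrsim K(b)^2$. Combine this with \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
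Take $r_j=\ell=\min\{\delta,\alpha R\}/100$ and $p_j=\sqrt{\kappa/n}$. Then \eqref{eq:radius} holds. Since $a_j+\sqrt\kappa|q_j|=2/\sqrt n$ and $|e_j|\le\ell$, so does \eqref{eq:margin}. Now \eqref{eq:bias} gives
\[
\cE(T)\gtrsim\eta^2\kappa(1-\alpha)^2\min\{\delta,\alpha R\}^2 .
\]
Combine this with \eqref{eq:base}. The two cases of Lemma~\ref{lem:code} give the two claims.
\end{proof}

\section{Proofs of Corollary~\ref{cor:scafflix} and Proposition~\ref{prop:mlmc}}\label{app:cor}

We use the bounded-variance case of \cite[Theorem~2]{scafflix}. Let $G_i$ be $L_i$-smooth and $\mu_i$-strongly convex, with unbiased gradient estimates of variance at most $C_i$, and let $x^\circ$ minimize $\sum_iG_i$. Run \alg{i-Scaffnew} with stepsizes $\gamma_i\le1/L_i$, communication probability $p$, and control variates satisfying $\sum_ih_i^0=0$. This sum remains zero, and with $\zeta=\min\{\min_i\gamma_i\mu_i,p^2\}$,
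\begin{gather*}
\Psi^t\eqdef\sum_i\Big(\frac1{\gamma_i}\|x_i^t-x^\circ\|^2+\frac{\gamma_i}{p^2}\|h_i^t-\nabla G_i(x^\circ)\|^2\Big),\\
\E\Psi^t\le(1-\zeta)^t\Psi^0+\frac1\zeta\sum_i\gamma_iC_i .
\end{gather*}

\begin{proof}[Proof of Corollary~\ref{cor:scafflix}]
With $z_i$ in place of $x_i^\star$, \alg{Scafflix} is \alg{i-Scaffnew} applied to $G_i(x)=f_i(\alpha_ix+\beta_iz_i)$. Take $\gamma_i=1/(\alpha_i^2L)$, $p=\kappa^{-1/2}$ and $x_i^0=h_i^0=0$. Then $\Phi^t\eqdef\Psi^t/L$ bounds the squared distance from $(\alpha_ix_i^t+\beta_iz_i)_i$ to $Y(c+e)$, with $c$ and $e$ as in \eqref{eq:prop}. With minibatches of size $B$,
\[
\E\Phi^t\le e^{-t/\kappa}\,\E\Phi^0+N_B,\qquad N_B\eqdef\frac{\sum_i\sigma_i^2}{\mu LB}.
\]
Smoothness and Lemma~\ref{lem:stab} give
\[
\Phi^0\le\|v(c+e)\|^2+\kappa\|Y(c+e)-(x_i^\star)_i\|^2\le10\kappa^2\big(\|e\|^2+nR^2\big).
\]
Run $\lceil4\kappa\Lambda\rceil$ steps with $B=\lfloor T/(34\kappa\Lambda)\rfloor$. Afterwards $\E\Phi\le\mathcal O(\sum_i\delta_i^2)+N_B$. Then, for $j=1,\dots,\lceil\log_2\Lambda\rceil$, run $\lceil2\kappa\rceil$ steps with minibatches of size $2^jB$. Phase $j$ divides the bound by at least $4$ and adds $2^{-j}N_B$. The final bound is therefore at most
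\[
\mathcal O\Big(\sum_i\delta_i^2\Big)+\frac{2N_B}\Lambda\lesssim\sum_i\delta_i^2 .
\]
Each client uses at most $17\kappa\Lambda B\le T/2$ samples in these phases. There are $\mathcal O(\kappa\Lambda)$ steps, and each communicates with probability $\kappa^{-1/2}$. Adding \eqref{eq:prop} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mlmc}]
Let $\beta=1-\alpha$, $\tilde\sigma^2=\sigma^2(1+4\kappa^2\beta^2)$ and $m_j=2^j\lceil\kappa\Lambda\rceil$. Given $v$, client $i$ forms $Q_j$ as follows. It runs $\SGD_{m_j}$ on $f_i$ to get $z_i^{(j)}$, and then averages $m_j$ fresh gradients at $a_iv+\beta z_i^{(j)}$. This costs $4m_j$ samples. By Lemma~\ref{lem:sgd},
\[
\E\|Q_j-\nabla f_i(a_iv+\beta x_i^\star)\|^2\le\tilde\sigma^2/m_j .
\]
The client returns $Q_0+\sum_{j=1}^J2^jX_j(Q_j'-Q_{j-1}'')$. Here the $X_j$ are independent Bernoulli variables with mean $2^{-j}$, and the primed terms are independent copies computed only when $X_j=1$. This vector has mean $\E Q_J$, variance at most $7J\tilde\sigma^2/m_0$, and expected cost at most $10Jm_0$.

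The sum of the replies, weighted by the $a_i$, obeys the same variance bound. It is an unbiased gradient of $v\mapsto\sum_i\E f_i(a_iv+\beta z_i^{(J)})$, which is $L$-smooth and $\mu$-strongly convex. At $v^\star\eqdef v\big((\beta x_i^\star)_i\big)$, the gradient of this function has norm at most $\tilde\sigma\sqrt{n/m_J}\le\tilde\sigma/\sqrt T$. Its minimizer is thus within $\tilde\sigma/(\mu\sqrt T)$ of $v^\star$. Also $\|v^\star\|^2\le\kappa nR^2$ by Lemma~\ref{lem:stab}.

Run $\SGD_m$ on this function with $m=\lfloor T/(60Jm_0)\rfloor\ge\kappa\Lambda$. The expected cost is at most $T/2$ per client. By Lemma~\ref{lem:sgd} and \eqref{eq:burn}, the output satisfies $\E\|\hat v-v^\star\|^2\lesssim J^2\tilde\sigma^2/(\mu^2T)$. Use the other $T/2$ samples to compute $z_i$ as in Algorithm~\ref{alg:two}, and output $a_i\hat v+\beta z_i$. The claim follows from \eqref{eq:z}.
\end{proof}

\end{document}
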